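# Reset Control without Harmonics: Exact Sinusoidal Responses from Vanishing Impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precision control asks for phase lead that stable linear filters cannot supply at constant gain. Reset control supplies it, but each reset injects an impulse, and the resulting harmonics spoil loop-shaping predictions. Existing elements cancel these harmonics at isolated frequencies, where they also lose their phase advantage. This work determines what reset can achieve when the steady-state impulses vanish for every sinusoidal input. Every proper real rational function without imaginary poles, stable or not, is shown to be the exact, harmonic-free frequency response of a zero-crossing reset element. The minimal order is found, and two states give unit gain with phase lead at all frequencies. For an exactly known, strictly proper SISO plant, the attainable sensitivities are then characterized among those whose closed-loop transfer functions are bounded on the imaginary axis. If an observer residual triggers the resets, all of them are attainable, so the Bode integral imposes no constraint. In the usual series loop, with stability required under all sufficiently long time regularizations, exactly the constraints caused by non-minimum-phase zeros disappear. The performance results concern steady-state responses to single sinusoids, at frequencies where the steady-state trigger signal is non-zero.

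## 1 Introduction

Motion systems are mostly tuned by loop-shaping, which connects a controller to its performance one frequency at a time. With linear controllers the available shapes are limited. Gain restricts phase, sensitivity reduction in one band is paid for in another, and right-half-plane poles and zeros force sensitivity peaks [16].

Reset control is used to relax these limits. The Clegg integrator [2] has less first-harmonic phase lag than a linear integrator, and the Constant-in-gain Lead-in-phase (CgLp) element [3] turns this effect into a broadband phase lead. These properties refer to the Describing Function (DF) [4]. The output also contains harmonics, quantified by the Higher-Order Sinusoidal Input Describing Functions (HOSIDFs) [5]. Recent experiments still report that more phase lead brings larger harmonics, which can outweigh the benefit [6].

Buitenhuis, Saikumar and HosseinNia [1], developing an idea from [7], write a reset system as its Base-Linear System (BLS) driven by a train of impulses. They compute the impulse weights, and they attribute a reduced sensitivity peak to impulse responses that cancel part of the BLS error. This description raises a question: *can reset be of any use if all the steady-state weights are zero?*

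It can. The steady state is then that of the BLS, but the BLS need not be stable, because the resets still act during transients. Three results are obtained.

1. Convergent elements with vanishing impulses are characterized (Theorem 1). They realize every proper real rational response without imaginary poles, and the minimal order is determined (Theorem 2).
2. With resets triggered by an observer residual, the sensitivity of a known, strictly proper SISO plant is restricted only by boundedness of the closed-loop transfer functions on the imaginary axis. Convergence is global, except possibly at undamped plant frequencies (Theorem 3).
3. In the series loop of [1], such a sensitivity is attainable with vanishing impulses, stably under all sufficiently long time regularizations, if and only if it and the process sensitivity are stable transfer functions (Theorem 4).

Section 2 gives definitions and Section 3 reviews the closest methods. Section 4 treats the open loop, and Sections 5 and 6 treat the two closed loops. Section 7 discusses the limits of the results, and Section 8 concludes.

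## 2 Preliminaries on Reset Control

RHP denotes the open right half-plane. The set $\mathcal{RL}_\infty$ contains the proper real rational functions without imaginary poles. Its members without RHP poles form $\mathcal{RH}_\infty$ and are called stable. For a rational $W$, the sum of the principal parts at its RHP poles is written $[W]_u$. Sinusoids have frequency $\omega>0$.

### 2.1 Reset control

**Definition 1 (Reset Controller (RC)).** An RC with scalar input $q$, scalar output $z$ and reset instants $t_R$ is given by

$$
\dot x=A_Rx+B_Rq\quad(t\notin t_R),\qquad x^+=A_\rho x\quad(t\in t_R),\qquad z=C_Rx+D_Rq. \tag{1}
$$

Its BLS is obtained by omitting the resets. Define

$$
\psi(s)=(sI-A_R)^{-1}B_R,\qquad R_L=C_R\psi+D_R,\qquad F=(I-A_\rho)\psi .
$$

Any real $A_\rho$ is allowed. All constructions below use full reset, $A_\rho=\operatorname{diag}(I,0)$.

**Definition 2 (Zero-crossing law with time regularization).** Let $\tau\ge0$. Each reset starts a timer of length $\tau$. The next reset occurs at the first later zero of $q$ at which the timer has expired. The initial timer value is arbitrary in $[0,\tau]$. The choice $\tau=0$ is used only when the zeros of $q$ are isolated.

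**Definition 3 (Convergent RC).** An RC is convergent if

$$
|\lambda(A_\rho e^{A_R\delta})|<1\quad\text{for all eigenvalues and all }\delta>0. \tag{2}
$$

Under (2), with $q=\sin\omega t$ and $\tau=0$, all solutions tend to one periodic solution, which satisfies $x(t+\pi/\omega)=-x(t)$ [4]. This is the steady state. The complex amplitude of its $n$-th output harmonic is the HOSIDF $R_{DF,n}(\omega)$.

### 2.2 Impulsive description

As in [1], system (1) can be written as

$$
\dot x=A_Rx+B_Rq+\sum_{t_r\in t_R}(A_\rho-I)\,x(t_r)\,\delta(t-t_r).
$$

The impulses *vanish* along a solution if $(A_\rho-I)x(t_r)=0$ at every reset.

### 2.3 Closed-loop specifications

The plant $P=n_P/d_P\neq0$ is SISO and strictly proper, with minimal realization $(A_P,B_P,C_P)$, state $x_P$, input $u$ and output $y$. The error is $e=r-y$.

**Definition 4 (Admissible sensitivity).** A rational $S$ is admissible if $S$, $SP$ and $U=(1-S)/P$ all belong to $\mathcal{RL}_\infty$.

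Admissibility implies $S(\infty)=1$. An admissible $S$ is attained by an internally stabilizing linear controller if and only if $S$, $SP$ and $U$ are all stable [15].

## 3 Existing methods

The closest work is by Karbasizadeh and co-authors [9, 10]. They observe that a reset has no steady-state effect at a frequency where the resetting state is in phase with the input. They use this to place notches in the harmonics, and note in [10] that no phase advantage remains at such a frequency. Lemma 1 below starts from their observation. Continuous reset elements [11] attenuate harmonics without removing them. A general splitting of the steady state into linear and nonlinear parts is given in [8].

Other ingredients also have precedents. Unstable reset elements and sector-shaped reset conditions are used for stabilization in [12]. Stable inversion [13] selects the bounded solution of an unstable filter by using preview of the input. Adaptive schemes reject sinusoids by estimating their frequency [14]. The observer structure in Section 5 is the Youla parametrization [15].

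The elements below need neither preview nor a frequency estimate. No earlier reset element appears to combine a phase advantage over stable linear filters with zero harmonics on a frequency interval.

## 4 Reset Elements with Vanishing Impulses

### 4.1 Characterization

**Definition 5 (Even RC).** An RC is even if $F(-s)=F(s)$. By expansion at infinity, this is equivalent to

$$
A_\rho A_R^{2k}B_R=A_R^{2k}B_R\qquad\text{for all }k\ge0 .
$$

**Lemma 1 (Impulse weights).** Let $j\omega$ not be a pole of $\psi$. For $q_0\ne0$, put $\bar q=\operatorname{Im}(q_0e^{j\omega t})$ and $\bar x=\operatorname{Im}(\psi(j\omega)q_0e^{j\omega t})$. The vector $(I-A_\rho)\bar x$ vanishes at a zero of $\bar q$ if and only if $F(j\omega)$ is real. This happens for infinitely many $\omega$ if and only if the RC is even. In that case

$$
(I-A_\rho)\bar x(t)=F(j\omega)\,\bar q(t)\qquad\text{for all }t, \tag{3}
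$$

and $\bar x$ solves (1) for every $\tau\geq0$.

*Proof.* Separating real and imaginary parts gives

$$
(I-A_\rho)\bar x=\operatorname{Re}F(j\omega)\,\bar q+\operatorname{Im}F(j\omega)\,\dot{\bar q}/\omega .
$$

The zeros of $\bar q$ are simple, which proves the first claim. Further, $2j\operatorname{Im}F(j\omega)=F(j\omega)-F(-j\omega)$, and a rational function with infinitely many zeros is zero. Finally, $\bar x$ solves the BLS, and (3) shows that resets leave it unchanged. ∎

**Theorem 1 (Vanishing impulses).** For a convergent RC the following are equivalent:

- (a) The steady-state impulses vanish at every frequency.
- (b) They vanish on some open interval of frequencies.
- (c) The RC is even.

If $(C_R,A_R)$ is observable, these are also equivalent to:

- (d) All $R_{DF,n}$ with $n>1$ vanish on some common open interval.

Under (c), $R_{DF,1}(\omega)=R_L(j\omega)$ and $R_{DF,n}(\omega)=0$ for all $\omega$ and all $n>1$. Moreover, $\psi$ has no non-zero imaginary pole. If it has an RHP pole $\lambda$ of order $m$, then $-\lambda$ is a pole of order at least $m$.

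*Proof.* Assume (c). Then $A_\rho$ fixes every Laurent coefficient of $\psi(s)-\psi(-s)$. Since $(sI-A_R)\psi=B_R$, the leading coefficient of $\psi$ at a pole $\lambda$ is an eigenvector $v$ of $A_R$ for $\lambda$.

Suppose that $\lambda$ is in the RHP and that $-\lambda$ has lower order. Then $v$ is also the leading coefficient of $\psi(s)-\psi(-s)$. Hence $A_\rho e^{A_R\delta}v=e^{\lambda\delta}v$, contradicting (2).

Suppose next that $\lambda=j\nu$ with $\nu>0$. The poles $\pm j\nu$ have equal order. The leading coefficient of $\psi(s)-\psi(-s)$ is therefore $v+v'\ne0$, where $v'$ is an eigenvector for $-j\nu$. This vector is fixed by $A_\rho e^{2\pi A_R/\nu}$, again contradicting (2).

Lemma 1 thus applies at every $\omega>0$, and $\bar x$ is the steady state by uniqueness. This gives (a), (b), (d) and the HOSIDF values.

For the converses, take $\omega$ in the given interval such that $I+e^{A_R\pi/\omega}$ is invertible. Only countably many frequencies are excluded, and $\pm j\omega$ are not eigenvalues of $A_R$. Let $x$ be the steady state.

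Under (b), $x-\bar x$ solves $\dot\xi=A_R\xi$ and changes sign after $\pi/\omega$, so it is zero.

Under (d), $x-\bar x=e^{A_Rt}\xi_0$ on $(0,\pi/\omega)$, and $C_Re^{A_Rt}\xi_0$ is a sinusoid of frequency $\omega$. It must be zero, and observability gives $\xi_0=0$.

In both cases $x=\bar x$, which has no jumps. Lemma 1 then gives (c). ∎

**Corollary 1.1 (Stable BLS).** Consider a convergent RC of order $n$ with a minimal realization, $A_R$ Hurwitz and $A_\rho\ne I$. Its output is free of harmonics at no more than $n-1$ frequencies.

*Proof.* By the preceding argument, such a frequency is a zero of

$$
\operatorname{Im}F(j\omega)=-\omega(I-A_\rho)(\omega^2I+A_R^2)^{-1}B_R .
$$

After division by $\omega$, the numerators have degree at most $n-1$ in $\omega^2$. If they all vanish identically, $F$ is even, stable and strictly proper, so $F=0$. Controllability would then give $A_\rho=I$. ∎

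Isolated notches, as in [9, 10], are therefore all that such elements can offer.

### 4.2 Mirror element

Theorem 1 suggests pairing each unstable pole with its mirror image. The construction includes a weight $V$, which equals $1$ until Section 6.

Let $H\in\mathcal{RL}_\infty$ and $0\ne V\in\mathcal{RH}_\infty$. Take a minimal realization $[H]_u=C_u\psi_u$, where $\psi_u=(sI-A_u)^{-1}B_u$. Define

$$
F_\sigma(s)=[\psi_u/V]_u(s)+[\psi_u/V]_u(-s),\qquad \Phi=\psi_u-F_\sigma V,
$$

$$
H_1=B_u-(sI-A_u)\Phi,\qquad H_2=H-[H]_u+C_u\Phi .
$$

The function $F_\sigma$ is even, strictly proper and bounded on the imaginary axis.

**Definition 6 (Mirror element).** The element $\mathcal M(H,V)$ with input $w$ is

$$
\dot\sigma=A_u\sigma+H_1w,\qquad\sigma^+=0,\qquad z=C_u\sigma+H_2w . \tag{4}
$$

Here $H_1w$ and $H_2w$ are the outputs of one minimally realized linear filter, which is never reset.

**Lemma 2 (BLS of the mirror element).** The filters $H_1$ and $H_2$ are stable. The base-linear transfer functions from $w$ to $\sigma$ and to $z$ are $F_\sigma V$ and $H$.

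*Proof.* By its definition, $\Phi$ is strictly proper and has no imaginary poles. It has no RHP poles because $\Phi=(\psi_u/V-F_\sigma)V$. So $H_1$ and $H_2$ are stable. Finally,

$$
(sI-A_u)^{-1}H_1=\psi_u-\Phi=F_\sigma V,\qquad C_u(\psi_u-\Phi)+H_2=H. \qquad ∎
$$

**Theorem 2 (Exact realization).** Let $H\in\mathcal{RL}_\infty$ have reduced denominator $d_sd_u$, where the roots of $d_s$ lie in the left half-plane and those of $d_u$ in the RHP. With $w=q$, the element $\mathcal M(H,1)$ is a convergent even RC. It satisfies

$$
R_{DF,1}(\omega)=H(j\omega),\qquad R_{DF,n}(\omega)=0\quad(n>1)
$$

at every frequency. Its order is

$$
\deg d_u+\deg\operatorname{lcm}\big(d_s(s),d_u(-s)\big). \tag{5}
$$

No convergent even RC with this response has lower order.

*Proof.* The element is even by Lemma 2. If $A_f$ is the state matrix of its filter, then $A_\rho e^{A_R\delta}=\operatorname{diag}(e^{A_f\delta},0)$, so (2) holds. Theorem 1 gives the response.

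For $V=1$,

$$
\Phi=(sI+A_u)^{-1}B_u,\qquad H_1=2A_u\Phi .
$$

The single-input filter $(H_1,H_2)$ therefore has $\operatorname{lcm}(d_s(s),d_u(-s))$ as a common denominator. Hence the order is at most (5).

Conversely, any convergent even RC with this response has $R_L=H$, so $d_sd_u$ divides $\det(sI-A_R)$. By the last claim of Theorem 1, $d_u(-s)$ divides it too. The order is thus at least (5). ∎

**Example 1 (Exact CgLp).** For $a>0$ and $H=(a+s)/(a-s)$, the construction gives, after scaling,

$$
\left[\begin{array}{c|c}A_R&B_R\\\hline C_R&D_R\end{array}\right]
=\left[\begin{array}{cc|c}-a&0&a\\2a&a&0\\\hline-2&-2&-1\end{array}\right],
\qquad A_\rho=\operatorname{diag}(1,0).
$$

Substitution confirms that the steady state for $q=\sin\omega t$ is

$$
x_1=\frac{a^2\sin\omega t-a\omega\cos\omega t}{a^2+\omega^2},\qquad
x_2=-\frac{2a^2\sin\omega t}{a^2+\omega^2},
$$

$$
z=\sin\big(\omega t+2\arctan(\omega/a)\big).
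$$

The gain is one, the phase lead is positive, and there are no harmonics. The bounded solution of the unstable $x_2$-equation is zero whenever $q$ is. Once $x_1$ has settled, a reset places $x_2$ on that solution.

### 4.3 Other inputs

The state $\sigma$ may diverge if $q$ stops crossing zero. An additional reset condition prevents this without changing any sinusoidal steady state.

**Definition 7 (Guard).** Let $\kappa=\sup_\omega|F_\sigma(j\omega)|$, and let $\dot\eta=-\eta+|q|$ with $\eta(0)>0$. The guarded element also resets whenever $|\sigma|\ge\kappa|q|+\eta$. These extra resets neither wait for the timer nor restart it.

**Lemma 3 (Convergence and finite gain).** Consider $\mathcal M(H,1)$ with $w=q$.

- (i) Let $q$ be analytic on $[0,\infty)$ and converge exponentially to a non-zero sinusoid $\bar q$. For every $\tau\ge0$ and every initial state, $x-\bar x$ decays exponentially, with or without the guard.
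- (ii) With the guard and $\tau>0$, the solution exists for every continuous $q$ and all $t\ge0$. There is a constant $c$ such that, for $1\le p\le\infty$,
$$
\|(x,\eta,z)\|_{L_p}\le c\,\big(\|q\|_{L_p}+|x(0)|+\eta(0)\big).
$$

*Proof.* (i) The filter state converges exponentially. Eventually every interval of length $2\pi/\omega$ contains a zero of $q$. The zero-crossing resets $t_k$ then satisfy $t_{k+1}-t_k\le\tau+2\pi/\omega$.

Put $\xi=\sigma-F_\sigma(j\omega)\bar q$. Then $\xi(t_k^+)=F_\sigma(j\omega)(q-\bar q)(t_k)$ is exponentially small. Between resets, $\dot\xi-A_u\xi$ is exponentially small too. Since the intervals are bounded, $\xi$ decays exponentially without the guard.

Along these unguarded arcs $|\sigma|\le\kappa|q|+o(1)$, whereas $\liminf\eta>0$. The guarded and unguarded solutions agree at each $t_k^+$. So the guard is eventually inactive.

(ii) The guard enforces $|\sigma|\le\kappa|q|+\eta$ for $t>0$. On a bounded time interval, $\dot\sigma$ is therefore bounded and $\eta$ is bounded away from zero. Hence resets cannot accumulate. The estimate follows because $\eta$ and the filter state are produced by stable linear systems driven by $|q|$ and $q$. ∎

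## 5 Observer-Triggered Loop

Choose $K_c$ and $L_o$ such that $A_c=A_P-B_PK_c$ and $A_o=A_P-L_oC_P$ are Hurwitz, with characteristic polynomials $d_c$ and $d_o$. Consider

$$
\dot{\hat x}=A_P\hat x+B_Pu-L_ow,\qquad w=e+C_P\hat x,\qquad u=-K_c\hat x+z . \tag{6}
$$

With the observer error $x_o=\hat x-x_P$, the loop becomes

$$
\dot x_o=A_ox_o-L_or,\qquad w=r+C_Px_o,
$$

$$
\dot{\hat x}=A_c\hat x+B_Pz-L_ow,\qquad e=w-C_P\hat x . \tag{7}
$$

The residual $w$ is independent of $z$. In transfer functions,

$$
w=M_or,\qquad e=Yw-Nz,\qquad u=Xw+Mz,
$$

where $M_o=d_P/d_o$, $M=d_P/d_c$, $N=n_P/d_c$ and

$$
X=K_c(sI-A_c)^{-1}L_o,\qquad Y=1+C_P(sI-A_c)^{-1}L_o .
$$

Taking $z=0$ in $e+Pu=r$ gives $(Y+XP)M_o=1$.

**Lemma 4 (Required response).** For an admissible $S$, define

$$
V_S=S/M_o=YS+XSP,\qquad H=(Y-V_S)/N . \tag{8}
$$

Then $H\in\mathcal{RL}_\infty$, and $z=Hw$ gives $e=Sr$.

*Proof.* The second claim is the identity $(Y-NH)M_o=S$. For the first, both $NH=Y-V_S$ and $MH=YU-XS$ lie in $\mathcal{RL}_\infty$. Since $YM+XN=d_o/d_c$, so does

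$$
H=(d_c/d_o)\,(Y\cdot MH+X\cdot NH). \qquad ∎
$$

**Theorem 3 (Every admissible sensitivity).** Let $S$ be admissible and let $H$ be given by (8). Close (6) with $\mathcal M(H,1)$, resetting at the zeros of $w$. Let $r=\operatorname{Im}(r_0e^{j\omega t})$, where $r_0\ne0$ and $j\omega$ is not a pole of $P$.

For every $\tau\ge0$ and every initial state, the plant, observer and element states converge exponentially to sinusoids, and

$$
e(t)-\operatorname{Im}\big(S(j\omega)r_0e^{j\omega t}\big)\to0 .
$$

With the guard and $\tau>0$ this remains true. The loop then also has finite $L_p$ gain from continuous references to all states, for $1\le p\le\infty$, and its state decays exponentially when $r=0$.

*Proof.* By (7), the loop is a cascade of a stable linear system, the mirror element and another stable linear system. The signal $w$ is analytic. It converges exponentially to a sinusoid, which is non-zero because $M_o(j\omega)\ne0$. Lemmas 3(i) and 4 give the steady state, and Lemma 3(ii) gives the finite gain.

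If $r=0$, then $w$, $\eta$ and the filter state decay exponentially. So does $\sigma$, by the guard, and hence so does $\hat x$. ∎

**Corollary 3.1 (No waterbed effect for sinusoids).** For every $k>0$, Theorem 3 applies with

$$
S(j\omega)=\frac1{1+k|P(j\omega)|^2}.
$$

This sensitivity is below one wherever $P(j\omega)\ne0$, whatever the relative degree and the RHP poles and zeros of $P$.

*Proof.* Take $S(s)=1/(1+kP(s)P(-s))$. On the imaginary axis $|S|\le1$, $|SP|\le1/(2\sqrt k)$ and $|U|\le\sqrt k/2$. So $S$ is admissible. ∎

The limiting error is a pure sinusoid, so the same ratio applies to its first harmonic, its RMS value and its peak.

## 6 Series Loop

In the SISO loop of [1], the trigger is the error or a filtered version of it. The resets then influence their own timing.

**Definition 8 (Series loop).** A series loop consists of $P$ and an RC with $q=K_1e$ and $u=K_2z$. The filters $K_1,K_2\ne0$ are proper and minimally realized. Its BLS has state matrix $A_{cl}$ and sensitivity $S_L=(1+PK_2R_LK_1)^{-1}$.

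If $j\omega$ is not an eigenvalue of $A_{cl}$, the BLS has a unique *sinusoidal solution* for a non-zero sinusoidal $r$. By Lemma 1, it solves the reset loop at all but finitely many frequencies exactly when the RC is even. It is called stable if it is a Lyapunov stable solution of the reset loop for every phase of $r$ and every initial timer value. Local exponential stability is understood in the same way.

**Theorem 4 (Attainable sensitivities).** For an admissible $S$ the following are equivalent:

- (a) There are a series loop with an even RC and $S_L=S$, and a $\tau_0>0$, such that the sinusoidal solution is stable for all $\tau\ge\tau_0$ and all $\omega$ outside a fixed finite set.
- (b) $S$ and $SP$ are stable.

Under (b), one can take $K_1=K_2=1$, full reset, and a $\tau_0$ with the following property. For every $\tau\ge\tau_0$ and every $\omega$ with $S(j\omega)\ne0$, the sinusoidal solution is locally exponentially stable. If also $\omega\ge\pi/\tau$, it attracts every solution.

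### 6.1 Proof of sufficiency

*Construction.* Assume (b). Fix $\alpha>0$ larger than the real part of every zero of $P$. Choose $K_c$ so that the eigenvalues of $A_c$ have real part below $-10\alpha$.

By (8), $V_S$ is stable and non-zero. Close (6) with $\mathcal M(H,V_S)$, but reset at the zeros of $e$. The observer and the element together form one RC from $e$ to $u$. In the closed-loop BLS,

$$
e=Sr,\qquad\sigma=F_\sigma V_SM_or=F_\sigma Sr .
$$

The transfer function of this RC from $e$ to $\sigma$ is thus $F_\sigma$, so the RC is even. The matrix $A_{cl}$ is block triangular with blocks $A_o,A_f,A_u,A_c$, and has no imaginary eigenvalues.

*Unstable modes are hidden from the error.* Since $NH=Y-V_S$ is stable, $\det(sI-A_u)$ divides $n_P$. In particular, the eigenvalues of $A_u$ have real part below $\alpha$. Let $\Pi$ solve the Sylvester equation $\Pi A_u-A_c\Pi=B_PC_u$. Then

$$
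N(s)C_u(sI-A_u)^{-1}=C_P\Pi(sI-A_u)^{-1}-C_P(sI-A_c)^{-1}\Pi .
$$

The left side has no RHP poles, so $C_P\Pi=0$.

*Deviation dynamics.* Bars denote the sinusoidal solution. By homogeneity, let $\bar e$ have amplitude one. Let $\vartheta$ collect the deviations of $x_o$ and of the filter state. It obeys a stable autonomous linear equation and is unaffected by resets. Put

$$
\xi=\sigma-\bar\sigma,\qquad\chi=\hat x-\bar{\hat x}-\Pi\xi,\qquad\tilde e=e-\bar e .
$$

Between resets, (4) and (7) give

$$
\dot\xi=A_u\xi+E_1\vartheta,\qquad\dot\chi=A_c\chi+E_2\vartheta,\qquad\tilde e=-C_P\chi+E_3\vartheta,
$$

with constant matrices $E_i$. At a reset $\tilde e=-\bar e$. Since $\bar\sigma=F_\sigma(j\omega)\bar e$,

$$
\xi^+=F_\sigma(j\omega)\tilde e,\qquad\chi^+=\chi+\Pi(\xi-\xi^+).
$$

There are infinitely many resets $t_1<t_2<\cdots$. Otherwise $\tilde e\to0$, and $e$ would keep crossing zero. Define

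$$
T_k=t_{k+1}-t_k,\quad a_k=|\xi(t_k^+)|,\quad b_k=|\chi(t_k^+)|,\quad\varepsilon_k=\sup_{t\ge t_k}|\vartheta(t)| .
$$

Apply variation of constants, using that $F_\sigma$ is bounded on the imaginary axis and that $|\tilde e|\le1$ at resets. This gives a constant $c\ge1$, independent of $\omega$ and $\tau$, such that

$$
|\tilde e(t)|\le c\,\big(b_ke^{-10\alpha(t-t_k)}+\varepsilon_k\big),\qquad t_k\le t\le t_{k+1}, \tag{9}
$$

$$
a_k\le c,\qquad a_{k+1}\le c\,\big(b_ke^{-10\alpha T_k}+\varepsilon_k\big), \tag{10}
$$

$$
b_{k+1}\le c\,\big(b_ke^{-10\alpha T_k}+e^{\alpha T_k}(a_k+\varepsilon_k)\big). \tag{11}
$$

Define $\tau_0$ by $e^{\alpha\tau_0}=9c^3$, and let $\tau\ge\tau_0$. Put

$$
\theta=\max(\tau,\pi/\omega),\qquad v_k=\max(b_k,e^{4\alpha\theta}a_k).
$$

Since $2ce^{-\alpha\theta}\le1/2$, estimates (10) and (11) imply

$$
v_{k+1}\le\tfrac12v_k+c\,e^{4\alpha\theta}\varepsilon_k
\qquad\text{whenever}\qquad\theta/2\le T_k\le3\theta . \tag{12}
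$$

*Local stability.* If $v_k$ and $\varepsilon_k$ are small enough, (9) makes $\tilde e$ uniformly small until $t_{k+1}$. Then $T_k\le\tau+2\pi/\omega\le3\theta$. Also, $t_k$ and $t_{k+1}$ lie within $\tau/4$ of zeros of $\bar e$. These zeros differ because $T_k\ge\tau$, so

$$
T_k\ge\max(\tau,\ \pi/\omega-\tau/2)\ge\theta/2 .
$$

For a small initial deviation, the same estimates give $t_1\le3\theta$ and bound $v_1$ by a multiple of that deviation. By induction, (12) applies for all $k$. Since $\varepsilon_k$ decays exponentially and the reset intervals are bounded, local exponential stability follows.

*Global attraction.* Let $\omega\ge\pi/\tau$, so that $\theta=\tau$. Take $k$ large enough that $c\varepsilon_k\le1/4$. Let $h_k$ be the least $h\ge\tau$ with $4cb_k\le e^{10\alpha h}$.

By (9), $|\tilde e|\le1/2$ from time $t_k+h_k$ until the next reset. Hence $\tau\le T_k\le h_k+2\pi/\omega\le3h_k$. Now (10) and (11) give

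$$
4cb_{k+1}\le c\,e^{10\alpha(h_k-\tau)}+8c^3e^{3\alpha h_k}
\le9c^3e^{10\alpha h_k-7\alpha\tau}\le e^{10\alpha(h_k-\tau/2)} .
$$

Thus $h_{k+1}\le\max(\tau,h_k-\tau/2)$. Eventually $h_k=\tau$, and (12) applies from then on. The deviation therefore tends to zero. ∎

### 6.2 Proof of necessity

*Linearization.* Assume (a). Discard the finitely many frequencies at which $\bar q=0$, or at which $j\omega$ is an eigenvalue of $A_R$ or $A_{cl}$.

Let $\tilde x$ be the deviation of the closed-loop state from the sinusoidal solution, and write $q-\bar q=C_q\tilde x$. Because $P$ is strictly proper, $C_q$ does not involve the RC state. Let $E_R$ embed the RC state in the closed-loop state, and let $A_{\rho cl}$ be the closed-loop reset matrix.

At a reset $\bar q=-C_q\tilde x$. By (3), the jump is exactly

$$
\tilde x^+=J\big(F(j\omega)\big)\tilde x,\qquad J(f)=A_{\rho cl}+E_R\,f\,C_q .
$$

For a large integer $m$, put $T=m\pi/\omega$ and choose $\tau\ge\tau_0$ strictly between $T-\pi/\omega$ and $T$. The sinusoidal solution then resets every $T$ time units.

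Sample the deviation with period $2T$, shortly before these nominal resets and after the timer has expired. The zeros of $\bar q$ are simple, so the resulting map is smooth near zero. Its derivative there is similar to $(J(F(j\omega))e^{A_{cl}T})^2$. Stability therefore requires

$$
\big|\lambda\big(J(F(j\omega))\,e^{A_{cl}T}\big)\big|\le1\quad\text{for all eigenvalues}. \tag{13}
$$

*Growing exponentials cancel identically.* Split $A_{cl}=A_0+A_1$ into its commuting semisimple and nilpotent parts. Expand, as a finite sum over distinct $\mu$,

$$
\det\big(I-\zeta J(f)\,e^{A_0T+A_1T'}\big)=\sum_\mu p_\mu(\zeta,f,T')\,e^{\mu T}. \tag{14}
$$

The $p_\mu$ are polynomials. They are affine in $f$, since $f$ enters through a rank-one term whose row factor does not depend on $f$.

By (13), the coefficients of (14) in $\zeta$ stay bounded as $m\to\infty$ when $f=F(j\omega)$ and $T=T'=m\pi/\omega$. For all but countably many $\omega$, the numbers $e^{\mu\pi/\omega}$ are distinct. A bounded sum of polynomials in $m$ times distinct geometric sequences contains no ratio of modulus above one, because its generating function has no pole in the open unit disc. Hence, for $\operatorname{Re}\mu>0$,

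$$
p_\mu(\zeta,F(j\omega),T')=0\qquad\text{for all }\zeta,T' .
$$

This holds for infinitely many $\omega$, so it remains true with $j\omega$ replaced by a complex variable $s$.

Let $\mathcal R$ be the complex reachable subspace of $(A_R,B_R)$. Expanding at $s=\infty$ and using that $p_\mu$ is affine gives

$$
p_\mu(\zeta,f,T')=0\qquad\text{for }\operatorname{Re}\mu>0\text{ and }f\in(I-A_\rho)\mathcal R .
$$

Set $T'=0$. For these $f$, the eigenvalues of $J(f)e^{A_0T}$ stay bounded as $T\to\infty$. Generalized eigenvectors of $A_{cl}$ are eigenvectors of $A_0$, which gives the following statement.

> $(*)$ For $f\in(I-A_\rho)\mathcal R$, the matrix $J(f)$ fixes no non-zero generalized eigenvector of $A_{cl}$ belonging to an RHP eigenvalue.

*Excluding RHP poles.* Add a test signal to the RC input or to the plant input of the BLS, with input vector $B_d$. Then $C_q(sI-A_{cl})^{-1}B_d$ equals $S-1$ or $-K_1SP$, respectively.

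Suppose either function has an RHP pole. Some coefficient $v$ in the corresponding principal part of $(sI-A_{cl})^{-1}B_d$ then has $C_qv\ne0$. This $v$ is a generalized eigenvector. Its RC component $v_R$ lies in $\mathcal R$, because the states with this property form an $A_{cl}$-invariant subspace containing $B_d$. The choice

$$
f=(I-A_\rho)v_R/(C_qv)
$$

gives $J(f)v=v$, contradicting $(*)$. So neither $S$ nor $K_1SP$ has an RHP pole.

Finally, suppose that $SP$ has an RHP pole $\lambda$. Then $\lambda$ is a pole of $P$ and a zero of $K_1$. Let $v_P$ be an eigenvector of $A_P$ for $\lambda$, and let $A_K,B_K$ be the state and input matrices of $K_1$. Give the plant the state $v_P$, give $K_1$ the state $-(\lambda I-A_K)^{-1}B_KC_Pv_P$, and set all other states to zero.

This gives $q=-K_1(\lambda)C_Pv_P=0$. The vector is therefore an eigenvector of $A_{cl}$, and $J(0)$ fixes it. This contradicts $(*)$. Admissibility excludes imaginary poles, so (b) holds. ∎

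### 6.3 Consequences

**Corollary 4.1 (One fixed time regularization).** Fix $\tau\ge0$. Suppose that the sinusoidal solution of a series loop with an even RC is stable for all sufficiently small $\omega$. Then every RHP eigenvalue of $A_{cl}$ is an eigenvalue of $A_R$.

*Proof.* For small $\omega$, (13) holds with $T=\pi/\omega$. This includes $\tau=0$, since a small deviation leaves $q$ continuous and strictly monotone near each zero of $\bar q$.

Put $f=F(j\pi/T)$ and $T'=T$ in (14), and clear denominators. Each coefficient in $\zeta$ becomes an exponential polynomial of at most polynomial growth, whose Laplace transform has no RHP poles. Thus $p_\mu(\zeta,F(j\pi/T'),T')$ vanishes identically for $\operatorname{Re}\mu>0$.

Let $A_{cl}v=\lambda v$ with $v\neq0$, where $\lambda$ is in the RHP and is not an eigenvalue of $A_R$. Then $v_R=\psi(\lambda)C_qv$, so $J(F(\lambda))v=v$. Also $A_1v=0$. For $T'=j\pi/\lambda$, the matrix $J(F(\lambda))e^{A_0T+A_1T'}$ therefore has the unbounded eigenvalue $e^{\lambda T}$. But the coefficients of (14) stay bounded, which is a contradiction. ∎

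**Remark 1.** If $P$ has relative degree at least two, condition (b) implies the Bode inequality $\int_0^\infty\ln|S(j\omega)|\,d\omega\ge\pi\sum\operatorname{Re}p_i$, summed over the RHP poles of $P$ [16]. It therefore holds for the loops of Theorem 4, although it fails for those of Corollary 3.1.

**Example 2 (Non-minimum-phase plant).** Let

$$
P=\frac{s-b}{(s-p)(s+1)},\qquad b,p>0,\quad b\ne p .
$$

Every stabilizing linear controller gives $S(p)=0$ and $S(b)=1$. The maximum principle then yields $\sup_\omega|S(j\omega)|\ge(b+p)/|b-p|$, which is $21$ for $b=1.1p$.

The function $S=(s-p)/(s+2p)$ is admissible and satisfies (b). By Theorem 4, an error-triggered RC with sufficiently long time regularization attains it. Hence $|S(j\omega)|<1$ at every frequency, however close $b$ is to $p$.

Table 1 summarizes the closed-loop results.

**Table 1.** Transfer functions that must be stable for an admissible $S$ to be attainable.

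| Controller | $S$ | $SP$ | $(1-S)/P$ |
|---|---|---|---|
| Linear | Yes | Yes | Yes |
| Even RC in the series loop, in the sense of Theorem 4 | Yes | Yes | No |
| Even RC triggered by the observer residual | No | No | No |

## 7 Method validity

The responses obtained are exact for one sinusoid at a time. They do not superpose, and $\sup_\omega|S(j\omega)|$ is not an upper bound on the $L_2$ gain.

Noise is amplified at low frequencies. A sufficiently small input perturbation, supported strictly between two zeros of $\bar q$, changes no reset instant. It passes through the unstable BLS until the next reset. In Example 1 with $\tau=0$, the peak amplification of such perturbations can approach $2(e^{a\pi/\omega}-1)$. The guard bounds the output in terms of the input, but it does not remove this local sensitivity.

The closed-loop constructions use an exact plant model. Where they exceed linear performance their BLS is unstable, so the $\mathcal H_\beta$ condition [17] cannot certify them.

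Two questions on the series loop are left open. For one fixed $\tau$, Corollary 4.1 does not exclude RHP poles of $S$ that coincide with eigenvalues of $A_R$. For $\omega<\pi/\tau$, only local stability has been proved.

## 8 Conclusion

Harmonics are not a necessary cost of the phase advantage of reset control. A reset can leave the sinusoidal steady state untouched and serve only to keep an unstable BLS on its bounded solution. Every proper real rational response without imaginary poles can be realized in this way, including an exact second-order CgLp.

In closed loop, the trigger determines which linear constraints remain on these sinusoidal responses. With an observer residual, only admissibility remains. In the series loop under long time regularization, RHP zeros cease to restrict the sensitivity, while RHP poles and the Bode integral still do. How much of this benefit survives measurement noise requires further study.
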